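# The Exact Randomized Trade-off for Rent-or-Buy with Multiple Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ski rental with predictions from $k$ experts, where the error is that of the best expert. Gollapudi and Panigrahi found the optimal deterministic guarantees in this model. We solve the randomized problem. For every $k\ge2$, we determine exactly which combinations of consistency, linear dependence on the error, and robustness can be achieved at once, by giving an algorithm and a matching lower bound. In particular, we obtain the optimal consistency–robustness curve for $k$ experts in closed form.

## 1. Introduction

A user who needs a resource for an unknown length of time can pay as she goes or pay once to own it. Forecasts of that length are often available, but they come from several models, and the models disagree. She would like to do well when some forecast is right, lose little when some forecast is nearly right, and stay safe when all are wrong. We determine how far these three goals are compatible.

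**The ski rental problem.** Renting costs $1$ per unit of time, and we scale so that buying costs $1$. Time is continuous. If the season has length $x$ and the skier intends to buy at time $T\in[0,\infty]$, she pays
$$\mathrm{cost}(T,x)=\begin{cases}x&x\le T,\\T+1&x>T.\end{cases}$$
The optimum is $\mathsf{opt}=\min\{x,1\}$. A randomized algorithm draws $T$ from a distribution, and the adversary does not see the draw. Without predictions, the best competitive ratios are $2$ for deterministic algorithms and $e/(e-1)$ for randomized ones (Karlin et al., 1988; 1994). In the model of Gollapudi & Panigrahi (2019), the algorithm first receives $k$ predictions of $x$. The error $\Delta$ is the distance from $x$ to the nearest one.

**Consistency and Robustness.** We ask that, for all predictions and all $x$,
$$\mathbb E[\mathsf{alg}]\le\min\{\alpha\cdot\mathsf{opt}+\mu\Delta,\ \beta\cdot\mathsf{opt}\}.$$
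Here $\alpha$ is the consistency, $\beta$ is the robustness, and $\mu$ is the price of a unit of error. If $\mu=0$ or $\beta\le\alpha$, this is the classical problem. Otherwise we write $\mu=m\alpha$ and $\beta=(1+r)\alpha$, and the requirement becomes
$$\mathbb E[\mathsf{alg}]\le\alpha B(x),\qquad B(x)=\mathsf{opt}+\min\{r\cdot\mathsf{opt},\ m\Delta\}.\tag{1}$$
We allow $r,m\in(0,\infty]$, with $1/\infty=0$ and $\infty\cdot0=0$. Thus $r=\infty$ drops robustness, and $m=\infty$ requires consistency only when an expert is exactly right.

**Related work.** Gollapudi & Panigrahi (2019) give tight deterministic bounds in three settings: zero error ($m=r=\infty$), the guarantee $\alpha(\mathsf{opt}+\Delta)$ ($m=1$, $r=\infty$), and consistency together with robustness. Their randomized result is a ratio of $4/3$ for two experts, with zero error and no robustness. They also announce a tight extension of that case to more experts, without a formula or proof.

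The notions of consistency and robustness come from Lykouris & Vassilvitskii (2018) and Kumar et al. (2018). For one expert, the latter give a randomized algorithm with $\alpha=\lambda/(1-e^{-\lambda})$ and $\beta=1/(1-e^{-\lambda})$ in the continuous limit, and Wei & Zhang (2020) prove this curve optimal. Antoniadis et al. (2021) find the optimal trade-off between $\alpha$ and $\mu$ for one expert, without robustness. Benomar & Perchet (2025) and Li et al. (2025) study finer criteria for one prediction.

Wang et al. (2020) give a randomized algorithm for several predictions, but measure the error of the *worst* expert. Multiple predictions have also been used for other problems (Anand et al., 2022; Dinitz et al., 2022; Antoniadis et al., 2023). Recent work on ski rental considers distributional advice (Cui & Dinitz, 2026; Kim & Fan, 2026) and nested intervals (Yoshinaga & Kawase, 2026). To our knowledge, no tight randomized bound was known for two or more experts once either errors or robustness are taken into account.

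We use several existing ideas. Buying as fast as the guarantee permits is classical (Karlin et al., 1994; Lotker et al., 2008), as is testing an algorithm against an exponentially distributed season. The one-expert algorithm of Antoniadis et al. (2021) already has our two ways of approaching a prediction, with and without buying. It also holds back some probability from buying, as we do in Section 4.2.

**Our Contributions.**

- For every $k\ge2$ and all $r,m\in(0,\infty]$, we determine the least $\alpha$ for which (1) is achievable. This number, $\alpha_k(r,m)$, is defined in Section 3. The algorithm and the lower bound are Theorems 2 and 3. Hence a triple with $\mu>0$ and $\beta>\alpha$ is achievable if and only if $\alpha\ge\alpha_k(\beta/\alpha-1,\ \mu/\alpha)$.
- The main step is to identify the worst placement of the predictions. We show that for this placement, robustness restricts the algorithm only before the smallest prediction, and that the largest prediction may be taken far away. (Section 4)
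- We reduce $\alpha_k(r,m)$ to a recurrence with one free parameter and solve it in several cases. For example, the optimal consistency–robustness curve is given, for $0<d<1/k$, by
$$r=\frac{d(1-d)^{k-1}}{1-kd},\qquad\frac1\alpha=1+r-\bigl(r+(1-d)^{k-1}\bigr)e^{kd-1},\qquad\beta=(1+r)\alpha.\tag{2}$$
We also find the exact $1/k$ term as $k$ grows, and it does not depend on $r$. (Section 5)

As an illustration, with two experts the optimal deterministic guarantee of Gollapudi and Panigrahi is about $1.781(\mathsf{opt}+\Delta)$, with no robustness. The optimal randomized guarantee is about $1.408(\mathsf{opt}+\Delta)$. Another optimal point is about $\min\{1.474(\mathsf{opt}+\Delta),\ 1.965\,\mathsf{opt}\}$.

## 2. Warm-up: One Expert Is Exactly Right

We begin with $m=r=\infty$, the case announced by Gollapudi & Panigrahi (2019). It introduces the variables used later.

**Theorem 1.** *If one of the $k$ predictions is correct, a randomized algorithm achieves ratio $1/\bigl(1-(1-1/k)^k\bigr)$.*

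*Proof.* If no prediction exceeds $1$, rent forever. Otherwise truncate the predictions at $1$ and sort them, obtaining $0=a_0\le a_1\le\dots\le a_k=1$. Put $d_i=a_i-a_{i-1}$, $v_k=1$ and $v_{i-1}=(1-d_i)v_i$. Buy at time $a_{i-1}$ with probability $(v_i-v_{i-1})/(1-v_0)$. As $x$ moves from $a_{i-1}$ to $a_i$, the expected cost grows by
$$\frac{v_i-v_{i-1}+(1-v_i)d_i}{1-v_0}=\frac{d_i}{1-v_0},$$
and it is constant after time $1$. So the ratio at every prediction is $1/(1-v_0)$. Finally, $v_0=\prod_i(1-d_i)\le(1-1/k)^k$ by the AM–GM inequality. ∎

In this proof, the scaled cost minus $x$ jumps up just after each prediction and falls back to zero at the next one. The general algorithm keeps this sawtooth shape, with slopes limited by $r$ and $m$.

## 3. Experts with Prediction Errors

From now on, fix $k\ge2$ and $r,m\in(0,\infty]$. Let $Z$ be an exponential random variable of mean $1$, and put
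$$\varphi_\sigma(h)=\mathbb E\min\{\sigma Z,h\}=\sigma(1-e^{-h/\sigma}),\qquad\varphi_\infty(h)=h.$$
We will use the elementary bound $\varphi_\sigma(h)\ge h/(1+h/\sigma)$.

### 3.1. Plans

A *plan* is a finite measure $\nu$ on buying times in $[0,\infty]$. Its *remaining mass* at time $x$ is $S(x)=\nu([x,\infty])$, and its *cost curve* is
$$c(x)=\int\mathrm{cost}(T,x)\,d\nu(T)=\int_0^xS(\xi)\,d\xi+S(0)-S(x).\tag{3}$$
Both functions are left-continuous. Achieving (1) is the same as finding a plan of mass $1/\alpha$ with $c\le B$. Since $\mathbb E\,\mathrm{cost}(T,Z)=1$ for every $T$, we have
$$S(x)=\mathbb E\,c(x+Z)-c(x).\tag{4}$$

Call $v=1-S$ the *level* and $y=c-x$ the *excess*. Equation (3) says that
$$dv=dy+v\,dx,\qquad\text{equivalently}\qquad d\bigl(e^{-x}(v-y)\bigr)=e^{-x}y\,dx.\tag{5}$$
At an atom of $\nu$, the level and the excess jump by the same amount. Conversely, a solution of (5) with $y(0)=0$, whose level is nondecreasing and goes from $u$ to $1$, defines a plan of mass $1-u$.

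### 3.2. Teeth

A *tooth* is a piece of a plan that starts with excess $0$ and level $u>0$, and has two parts.

- In the *climb*, the point $(x,y)$ follows an increasing piecewise linear path, possibly with vertical segments, up to a height $h\ge0$. By (5), it reaches a level $w\ge u+h$.
- In the *descent*, the excess returns to $0$ with slope $-\kappa$, where $\kappa=\min\{w,m\}$. This takes time $\ell=h/\kappa$.

By (5), the level is nondecreasing throughout, and its final value is
$$v=\kappa+(w-\kappa)e^{\ell}.\tag{6}$$
If $w\le m$, nothing is bought during the descent, which we call *idle*. In this case $\ell<1$. Otherwise the descent is *active*. In both cases $\kappa=\min\{v,m\}$.

A *closing tooth* climbs until $w=1$ and then descends with $\kappa=1$, whatever the value of $m$. All mass has been spent at its peak, so the time at which it ends equals the final value of $c$.

A tooth is *straight with slope $\sigma$* if it climbs with constant slope $\sigma\in(0,\infty]$. Then
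$$w=e^{h/\sigma}\bigl(u+\varphi_\sigma(h)\bigr).\tag{7}$$
For $v\ge u$, let $g_\sigma(u,v)=h/\sigma+\ell$ be the length of the straight tooth from level $u$ to level $v$, where $h$ is the unique solution of (6) and (7). For instance, $g_\sigma(u,v)=(1+\sigma/v)\ln\frac{\sigma+v}{\sigma+u}$ when $v\le m$ and $\sigma<\infty$. The straight closing tooth with slope $m$ has length
$$f(u)=(1+m)\ln\frac{m+1}{m+u},\qquad\text{or }f(u)=1-u\text{ if }m=\infty.$$

**Lemma 1.** *(a) Fix the start and the climbing path of a non-closing tooth. Its end time $a$ and end level $v$ are continuous and strictly increasing in $h$, and*
$$\frac{dv}{da}=v+p,\qquad p=\begin{cases}h/(1-\ell)&\text{if the descent is idle},\\m(e^\ell-1)&\text{if it is active}.\end{cases}$$
*At $v=m$ the two expressions give the left and the right derivative, respectively. If $\ell<1$, then $p\le h/(1-\ell)$ in both cases.*

*(b) We have $\partial_ug_\sigma(u,v)=-1/(u+\varphi_\sigma(h))$ and $f'(u)=-1/(u+\varphi_m(h))$, where $h$ is the height of the tooth.*

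*Proof.* Let $t$ be the time of the peak, so that $dw=dh+w\,dt$. In the idle case $v=w$ and $a=t+h/w$. This gives $da=(1-\ell)\,dw/w$, and $w/(1-\ell)=v+p$. In the active case $da=dt+dh/m$, and (6) gives
$$dv=e^\ell\bigl(dw+(w-m)\,dh/m\bigr)=we^\ell\,da=(v+p)\,da.$$
The last claim of (a) follows from $e^\ell\le1/(1-\ell)$.

For (b), let $u$ vary as well. Then $dw$ gains the term $e^{h/\sigma}du$, and the same computation gives $dg_\sigma=dv/(v+p)-e^{h/\sigma}du/w$. Now apply (7). The closing tooth is handled like the idle case. ∎

### 3.3. The Optimal Constant

A *straight sawtooth* consists of $k$ consecutive straight teeth starting at time $0$. The first has slope $r$, the others have slope $m$, and the last is closing. The greatest length of a straight sawtooth that starts at level $u\in(0,1]$ is
$$\Lambda_k(u)=\max_{u\le v_1\le\dots\le v_{k-1}\le1}\Bigl[g_r(u,v_1)+\sum_{i=2}^{k-1}g_m(v_{i-1},v_i)+f(v_{k-1})\Bigr].\tag{8}$$

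**Lemma 2.** *The function $\Lambda_k$ is continuous and strictly decreasing. The equation $\Lambda_k(u)=1$ has a unique root $u_k$, and $(1-1/k)^k\le u_k<1/e$.*

*Proof.* After the substitution $v_i=u+(1-u)\theta_i$, (8) maximizes a continuous function over a fixed compact set. This gives continuity. Lowering $u$ with the $v_i$ fixed lengthens the first tooth, which gives strict monotonicity.

Consider a tooth of length $g$ from level $u$ to level $v$, and measure time from its start. The two forms of (5) give
$$v-u\le vg\qquad\text{and}\qquad e^{-g}v=u+\int_0^ge^{-x}y\,dx.\tag{9}$$
So $1-u/v\le g\le\ln(v/u)$, and the second inequality is strict if $v>u$. Summing over the teeth, with levels in geometric progression for the lower bound, gives $k(1-u^{1/k})\le\Lambda_k(u)<\ln(1/u)$ for $u<1$. The bounds on $u_k$ follow. ∎

We define
$$\alpha_k(r,m)=\frac1{1-u_k}.$$
This definition ignores the robustness constraint $y\le rx$ after the first tooth. The next section shows that $\alpha_k(r,m)$ is achievable all the same.

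## 4. An Optimal Robust and Consistent Algorithm

The algorithm must respect $y\le rx$ in every tooth. If tooth $i$ starts at time $a_{i-1}$, where $a_0=0$, we therefore let it climb along the path
$$P_1:\ x=\frac yr,\qquad\qquad P_i:\ x=\max\Bigl\{\frac yr,\ a_{i-1}+\frac ym\Bigr\}\quad(i\ge2).$$
A *robust sawtooth* consists of $k$ consecutive teeth that climb along these paths, the last of them closing. The algorithm, shown in Figure 1, builds one from the $k-1$ smallest predictions and then adjusts it for the largest.

```
Let z be the largest prediction.
Let a_1 ≤ ... ≤ a_{k-1} be the others, truncated at 1.
Start at time x = 0 with excess y = 0 and level v = u_k.
for i = 1 to k-1 do
    Climb along P_i until v = 1 or x + y/min{v,m} = a_i.
    if v = 1 then the plan is complete; go to the last line.
    Descend, reaching excess 0 at time a_i.
end for
Climb along P_k until v = 1.
Adjust the plan for z as in Lemma 5.
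Draw the buying time from the plan, scaled to mass 1.
```

*Figure 1. The algorithm for $k$ experts.*

**Theorem 2.** *For every $k\ge2$ and $r,m\in(0,\infty]$, the algorithm in Figure 1 satisfies (1) with $\alpha=\alpha_k(r,m)$.*

We prove two things: the sawtooth ends by time $1$, and the adjustment for $z$ is always possible.

### 4.1. Robustness Matters Only in the First Tooth

**Lemma 3.** *Every robust sawtooth that starts at level $u_k$ has length at most $1$.*

*Proof.* By Lemma 1(a), a robust sawtooth is determined by its levels $u=v_0\le v_1\le\dots\le v_k=1$, and its heights $h_i$ and end times $a_i$ are continuous in them. So its greatest possible length is continuous in $u$, and is $0$ at $u=1$. If the lemma fails, this greatest length equals $1$ for some $u>u_k$. Fix a sawtooth that attains it.

Call tooth $j\ge2$ *bent* if $h_j/r>a_{j-1}+h_j/m$. A tooth $j\ge2$ that is not bent is straight with slope $m$. Since $\Lambda_k(u)<1$, some tooth is bent. Let $j$ be the last one. Then $r<m$, $v_{j-1}<v_j$ and $a_{j-1}<1$.

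Raise $v_{j-1}$ slightly and keep all other levels fixed. The time $a=a_{j-1}$ increases, and we use it as the parameter. For a small enough change, $a$ stays below $1$ and tooth $j$ stays bent. We claim that $a_j$ strictly increases.

The path $P_j$ meets the line $y=rx$ at a height $h'$ with $h'=r(a+\tau)$, where $\tau=h'/m$. Along that line $K=e^{-x}(v+r)$ is constant, and the second form of (5) gives
$$K=e^{-a}v_{j-1}+\int_a^\infty e^{-x}\min\{rx,\ m(x-a)\}\,dx.$$
By Lemma 1(a), the right derivative of $K$ with respect to $a$ is
$$e^{-a}\bigl(p-\varphi_m(h')\bigr),$$
where $p$ belongs to tooth $j-1$. Let $h$ and $\ell$ be the height and descent time of that tooth. Its peak is at time $a-\ell$, so $h\le r(a-\ell)$. For $0<a<1$ we obtain
$$p\le\frac h{1-\ell}\le r\,\frac{a-\ell}{1-\ell}\le ra\le r\,\frac{a+\tau}{1+\tau}\le\varphi_m(h').$$
Moreover $p<ra$: the third inequality is strict if $\ell>0$, and $p=0$ if $\ell=0$. Hence $K$ strictly decreases. By continuity, this also holds if the perturbation starts from $a=0$.

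Let $t$ be the peak time of tooth $j$. Its descent parameter $\kappa$ is unchanged, and (6) gives
$$K=e^{-t}\bigl(r+\kappa+(v_j-\kappa)e^{-rt/\kappa}\bigr).$$
Since $v_j\ge\kappa$, the right side is strictly decreasing in $t$. So $t$ increases, and so does $a_j=t(1+r/\kappa)$, as claimed.

The later teeth are not bent, and delaying them cannot bend them. Their lengths are therefore unchanged. The total length now exceeds $1$, which contradicts maximality. ∎

### 4.2. The Largest Prediction

We first give a sufficient condition for spending a given mass within a given budget.

**Lemma 4.** *Let $D$ be nondecreasing on $[0,\infty)$ with $D(0)=0$, and continuous on $(0,\infty)$ with finitely many linear pieces. Let $0\le s\le\mathbb E\,D(Z)$. Suppose that, for some $\xi_0\ge0$, $D$ has slope at least $s$ on $(0,\xi_0)$ and is concave on $(\xi_0,\infty)$. Then some plan of mass $s$ has cost curve at most $D$.*

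*Proof.* The function $R(\xi)=\mathbb E\,D(\xi+Z)-D(\xi)$ is nonnegative and satisfies $dR=R\,d\xi-dD$. If $\xi_0=0$, concavity makes $R$ nonincreasing. By (3), $R$ is then the remaining mass of a plan with cost curve $D$. Scale this plan down to mass $s$.

If $\xi_0>0$, put $S(\xi)=R(\xi)-e^\xi(R(0)-s)$. It satisfies the same equation as $R$, with $S(0+)\le S(0)=s$. On $(0,\xi_0)$ we have $(S-s)'\le S-s$. Hence $S\le s$ and $S'=S-D'\le0$ there. Use $S$ as the remaining mass until time $\xi_0$, stopping if the mass runs out. If it does not, the mass left is $S(\xi_0)\le R(\xi_0)$, and the first case applies to $D(\xi_0+\cdot)-D(\xi_0)$. ∎

**Lemma 5.** *Suppose the loop in Figure 1 ends with level below $1$, and the plan satisfies $c\le B$ on $[0,a_{k-1}]$. Then there is a plan of the same mass whose cost curve is at most $B$ everywhere.*

*Proof.* Put $a=a_{k-1}$, $\rho=\min\{r,m\}$ and $Y(x)=\min\{rx,\ m(x-a)\}\le\rho x$. Before the adjustment the plan is a robust sawtooth. By Lemma 3, its length $W$ satisfies $a<W\le1$. Thus
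$$c\le1,\qquad y(a)=0,\qquad y(x)=\min\{Y(x),\ W-x\}\quad(x>a).$$
For $x>a$, the error is $\Delta=\min\{x-a,\ |x-z|\}$.

First suppose that $z\le1$. If $\rho=\infty$, renting forever suffices, so assume $\rho<\infty$. We keep the plan before time $a$. We then choose a curve $\hat c\le B$ on $[a,\infty)$ with $\hat c(a)=a$, and apply Lemma 4 to $D(\xi)=\hat c(a+\xi)-a$ and $s=S(a)$. By (4), the condition $s\le\mathbb E\,D(Z)$ is equivalent to
$$\int_a^\infty e^{-x}(\hat c-c)\,dx\ge0.\tag{10}$$

*Case 1: $z\le1$ and $\rho\ge1/4$.* Take $\hat c(x)=x$ on $[a,1]$ and $\hat c(x)=1+\rho\min\{x-1,1\}$ afterwards. This curve is at most $B$. It has slope $1\ge s$ before time $1$ and is concave afterwards.

The range $x\ge1$ contributes at least $\rho(e-1)/e^2>0.232\rho$ to (10). On $(a,1)$ we have $y\le\min\{\rho x,1-x\}$, so the loss there is at most
$$\rho\int_0^1e^{-x}\min\{x,\ 4(1-x)\}\,dx=\rho\bigl(1-5e^{-4/5}+4e^{-1}\bigr)<0.225\rho.$$
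Hence (10) holds.

*Case 2: $z\le1$ and $\rho<1/4$.* Take
$$\hat c(x)=\min\{x,1\}+\min\{Y(x),\ \rho|x-z|,\ \rho\}\le B(x).$$
After $z$ this equals $\min\{x,1\}+\rho\min\{x-z,1\}$, which is concave. Before $z$ its slope is at least $1-\rho>3/4$. This exceeds $s$: by (4), $xe^{-x}\le1/e$ and $e^a(1-a)\le1$,
$$s\le\mathbb E\min\{Z,1\}+\rho e^a\int_a^1xe^{-x}dx\le1-\frac1e+\frac\rho e<\frac34.$$

The range $x\ge1$ contributes at least $\rho(2-z-e^{-z})/e$ to (10). The loss on $(a,1)$ is at most
$$\rho\int_0^1e^{-x}\max\{x-|x-z|,\ 0\}\,dx=\rho\bigl(2e^{-z/2}-2e^{-z}-z/e\bigr).$$
With $q=e^{-z/2}$, the difference is
$$\rho\Bigl(\frac2e-2q+\Bigl(2-\frac1e\Bigr)q^2\Bigr)\ge\rho\Bigl(\frac2e-\frac1{2-1/e}\Bigr)>0.$$
Again (10) holds.

*Case 3: $z>1$.* If $y(x)\le m(z-x)$ on $(a,1)$, no change is needed. Otherwise $m<1$, because $y\le1-x$. Then $y$ is continuous on $[a,1]$, so there is a first $t\in(a,1)$ with $y(t)=m(z-t)$. We keep the plan before $t$. Put
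$$L=1-t,\qquad\delta=z-t,\qquad H=1-c(t)=L-m\delta,\qquad s=S(t).$$
From $z>1$, $c\le1$ and $m\delta=y(t)\le\rho t$ we get
$$L<\delta\le1-L,\qquad\frac\rho m\ge\frac\delta{1-L},\qquad0\le H\le(1-m)L.$$
After $t$, the curve $c$ has slope at most $1+m$. So (4) gives $s\le\varphi_{1+m}(H)\le H$.

We split the remaining mass in two. Let $s^*=m\delta/(1-L+\delta)$ and $s_1=\min\{s,s^*\}$. Mass $s_1$ rents until time $z$ and then follows a plan whose further cost is at most $\min\{m(x-z),\rho\}$. Lemma 4 provides this plan, since $s^*\le\rho/(1+\rho/m)\le\varphi_m(\rho)$. Mass $s-s_1$ is spent from time $t$ within the budget
$$D(\xi)=\min\{(1-m-s_1)\xi,\ H-s_1\delta\},\qquad\xi=x-t.$$
This budget is concave. It is nonnegative and nondecreasing, since $s_1\le H<1-m$ and $\delta<1$.

To apply Lemma 4 we need $s-s_1\le\mathbb E\,D(Z)$. This is trivial unless $s_1=s^*$. For every $\xi\ge0$,
$$s_1\xi+D(\xi)=\min\{(1-m)\xi,\ H+s_1(\xi-\delta)\}\ge\min\{(1-m)\xi,\ H\}+s_1(\xi-\delta).$$
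The inequality is clear for $\xi\le\delta$. For $\xi\ge\delta$, both sides equal $H+s_1(\xi-\delta)$. Taking expectations with $s_1=s^*$,
$$s_1+\mathbb E\,D(Z)\ge\varphi_{1-m}(H)+\frac{m\delta(1-\delta)}{1-L+\delta}\ge\varphi_{1-m}(H)+\frac{mL}2,$$
where the last step uses $L\le\delta\le1-L$. On the other hand, $\min\{(1+m)\xi,H\}-\min\{(1-m)\xi,H\}$ is at most $2m\xi$ and vanishes for $\xi\ge L$. Therefore
$$s\le\varphi_{1+m}(H)\le\varphi_{1-m}(H)+mL^2.$$
Since $L<1/2$, the required inequality follows.

It remains to compare the new cost curve with $B$. On $[t,z]$ it is at most
$$c(t)+\min\{(1-m)\xi,H\}=\min\{x+m(z-x),\ 1\}.$$
This is at most $B(x)$, because $m(z-x)\le y(t)\le Y(x)$. After $z$ the new curve is at most $1+\min\{m(x-z),\rho\}\le B(x)$. ∎

*Proof of Theorem 2.* Consider round $i<k$. The bounds $y\le rx$ and, for $i\ge2$, $y\le m(x-a_{i-1})$ hold along $P_i$. They continue to hold while $y$ decreases. The stopping rule and the slope of the descent give $y\le m(a_i-x)$. Truncating a prediction at $1$ does not increase its distance from any $x\le1$. Hence $c\le B$ on $[a_{i-1},a_i]$.

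Suppose the level reaches $1$ in round $i<k$. At that moment $y\le\min\{1,m\}(a_i-x)$. This bound persists, since $y$ then falls with slope $-1$. So $c\le B$ up to time $a_i$, and afterwards $c\le a_i\le\mathsf{opt}$.

Otherwise Lemma 5 applies. In both cases we obtain a plan of mass $1-u_k$ with $c\le B$. ∎

### 4.3. A Matching Lower Bound

**Theorem 3.** *For every $k\ge2$ and $r,m\in(0,\infty]$, any randomized algorithm that satisfies (1) has $\alpha\ge\alpha_k(r,m)$.*

*Proof.* Take a straight sawtooth of length $1$ that starts at level $u_k$. Let $t_i$, $a_i$ and $\ell_i$ be the peak time, end time and descent time of tooth $i$. The sawtooth defines a plan $\nu$ of mass $1-u_k$, with cost curve $c$. Let the experts predict $a_1,\dots,a_{k-1}$ and $2$.

We define a random season length $X$ through $G(x)=\Pr[X>x]$, starting from $G(0)=1$.

- During climbs and active descents, $G'=-G$.
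- During an idle descent $(t_i,a_i)$ with $i<k$, $G$ is constant. At $a_i$ it is multiplied by $1-\ell_i$.
- All probability left after time $t_k$ is placed at $2$.

Buying at time $T$ has expected cost $Q(T)=\int_0^TG+G(T)$. We have $Q(0)=1$, and $Q$ is constant wherever $G'=-G$. Over an idle descent it rises by $G(t_i)\ell_i$, and at $a_i$ it drops by the same amount. It rises on $(t_k,2)$, and for $T\ge2$ it equals $1+G(t_k)(1-t_k)$. So $Q\ge1$ everywhere. Also $Q=1$ holds $\nu$-almost everywhere, so $\mathbb E\,c(X)=1-u_k$.

Next, $B(X)\le c(X)$ almost surely. Indeed, $y=rx$ on the first climb. On later climbs and on active descents, $y$ is $m$ times the distance to some prediction. At the predictions themselves, $c=\mathsf{opt}=B$.

If an algorithm with buying time $T$ satisfies (1), then
$$1\le\mathbb E\,Q(T)\le\alpha\,\mathbb E\,B(X)\le\alpha\,\mathbb E\,c(X)=\alpha(1-u_k).\qquad∎$$

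## 5. Evaluating the Trade-off

The maximization in (8) has $k-1$ variables. The next lemma reduces it to one.

**Lemma 6.** *In a straight sawtooth that attains $\Lambda_k(u_k)$, all heights are positive and*
$$p_i=\varphi_m(h_{i+1})\qquad(1\le i<k),\tag{11}$$
*where $p_i$ is the quantity of Lemma 1 for tooth $i$.*

*Proof.* By Lemma 1, the one-sided derivatives of the length with respect to $v_i$ are
$$\frac1{v_i+p_i}-\frac1{v_i+\varphi_m(h_{i+1})}.$$
If $h_i=0<h_{i+1}$, raising $v_i$ increases the length. If $h_i>0=h_{i+1}$, lowering $v_i$ does. So all heights are positive, and each $v_i$ can move in both directions. At $v_i=m$ the right derivative strictly exceeds the left one, which is impossible at a maximum. Hence the derivative exists and vanishes. ∎

Given $h_k$, (7) with $w_k=1$ determines $v_{k-1}$. Then (11) gives
$$h_i=\begin{cases}qv_i/(q+v_i)&v_i\le m,\\m\ln(1+q/m)&v_i>m,\end{cases}\qquad q=\varphi_m(h_{i+1}),$$
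and (6) and (7) give $v_{i-1}$ explicitly. Consider the values of $h_k$ for which all levels are positive and the total length is $1$. By Lemmas 2 and 6, $u_k$ is the largest $v_0$ obtained from them. In several cases the recurrence can be solved.

**Theorem 4.**

*(a) Let $m=\infty$. For $r<\infty$, $\alpha_k(r,\infty)$ is given by (2), where $d\in(0,1/k)$ is uniquely determined by $r$. For $r=\infty$, it is the ratio of Theorem 1.*

*(b) Let $k=2$ and $m=1$. For $r<\infty$,*
$$\frac1{\alpha_2(r,1)}=1+r-(r+2e^{-\theta}-1)e^{-\lambda},$$
*where $\theta,\lambda>0$ are uniquely determined by $\lambda=2-2\theta-e^\theta$ and $r\lambda=3-e^\theta-2e^{-\theta}$. For $r=\infty$, we have $\alpha_2(\infty,1)=1/(1-4\theta^2e^{-\theta})\approx1.4075$, where $e^\theta+2\theta=2$.*

*(c) Let $r=\infty$ and $m\le1/4$. Then*
$$\frac1{\alpha_k(\infty,m)}=1-\frac{n(n+1)}{(n+k-1)(n+k)}+m\ln\frac{n+k}{n+k-1},$$
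*where $n$ is the unique positive real root of $\ln\frac{(n+k-1)(n+k)}{n(n+1)}+m\ln\frac{n+1}n=1$.*

*Proof.* (a) All descents are idle, and $v_{i+1}=v_i+h_{i+1}$ for $i\ge1$. Equation (11) reads $h_{i+1}=v_i\ell_i/(1-\ell_i)$, so $\ell_{i+1}=\ell_i$. Call the common value $d$. Then $v_1=(1-d)^{k-1}$, $h_1=dv_1$, and the length is $h_1/r+kd=1$.

For finite $r$, this is the first equation of (2), and (7) gives the second. The expression for $r$ is strictly increasing on $(0,1/k)$, since its logarithmic derivative is $\frac1d-\frac{k-1}{1-d}+\frac k{1-kd}>0$. For $r=\infty$ we get $d=1/k$ and $u_k=v_1-h_1=(1-1/k)^k$.

(b) Put $\theta=h_2$. The recurrence gives $v_1=2e^{-\theta}-1$, $\ell_1=e^\theta-1$ and $h_1=3-e^\theta-2e^{-\theta}$. The closing tooth has length $2\theta$, so $h_1/r=\lambda$, and (7) gives both formulas. The condition $\lambda\ge0$ forces $\theta<\ln\sqrt2$. On this range $h_1$ increases and $\lambda$ decreases, which gives uniqueness.

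(c) Since $v_i>u_k\ge1/4\ge m$, the first $k-1$ descents are active. Put $n_i=1/(e^{h_i/m}-1)$ and $n=n_k$. Then (11) reads $n_i=n_{i+1}+1$. The total length telescopes to the left side of the equation for $n$, which is strictly decreasing in $n$. Moreover,
$$w_ie^{h_i/m}=v_i+p_i=v_i+\varphi_m(h_{i+1})=w_{i+1}e^{-h_{i+1}/m}.$$
With $w_k=1$, this gives $w_1=\frac{n(n+1)}{(n+k-1)(n+k)}$. Finally, $u_k=w_1-h_1$. ∎

**Remark.** Setting $k=1$ and $d=1-\lambda$ in (2) recovers the one-expert curve of Kumar et al. (2018) and Wei & Zhang (2020). The pair $(1.474,\ 1.965)$ in the introduction is part (b) with $\theta=0.19$, rounded up.

Finally, we determine how quickly the value of the advice fades as experts are added.

**Theorem 5.** *For fixed $r,m\in(0,\infty]$, as $k\to\infty$,*
$$\alpha_k(r,m)=\frac e{e-1}-\frac{eJ_m^2}{2(e-1)^2}\cdot\frac1k+o\Bigl(\frac1k\Bigr),\qquad J_m=\int_{1/e}^1\sqrt{\psi(v)}\,\frac{dv}v,$$
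*where $\psi(v)=m/(v+\max\{v,m\})$, and $\psi=1$ if $m=\infty$.*

*Proof.* For a tooth of length $g$ from level $u$ to level $v$, put $\delta=\ln(v/u)$ and call $\delta-g$ its *deficit*. By (8), $\ln(1/u_k)-1$ is the least total deficit of a straight sawtooth starting at $u_k$. All levels lie in $[1/4,1]$.

By (9), the deficit equals $\ln\bigl(1+u^{-1}\int_0^ge^{-x}y\,dx\bigr)$. It is continuous in $(u,v)$ and positive when $\delta>0$. As $\delta\to0$, it is $(1+o(1))gh/(2v)$, uniformly in the levels. Since $g=h(1/\sigma+1/\kappa)$, this is $(1+o(1))\psi(v)\delta^2/2$ for a middle tooth, and $\Theta(\delta^2)$ for the first and last teeth.

Equal values of $\delta$ give total deficit $O(1/k)$. Hence $u_k\to1/e$, and $\max_i\delta_i\to0$ in an optimal sawtooth. By Cauchy–Schwarz, its total deficit is at least
$$\frac{1-o(1)}{2k}\Bigl(\sum_{i=2}^{k-1}\sqrt{\psi(v_i)}\,\delta_i\Bigr)^2=\frac{J_m^2-o(1)}{2k}.$$
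To match this, give the first and last teeth height $0$ and let the others divide $\int_{u_k}^1\sqrt{\psi(v)}\,dv/v$ equally. Thus $\ln(1/u_k)=1+J_m^2/(2k)+o(1/k)$, and the theorem follows. ∎

We have $J_\infty^2=1$ and $J_1^2\approx0.618$. So with many experts, requiring the guarantee $\alpha(\mathsf{opt}+\Delta)$ gives up about 38% of the improvement over $e/(e-1)$. Requiring robustness $(1+r)\alpha$ costs nothing to first order, for any fixed $r>0$.

## 6. Conclusions

For any $k\ge2$, we have determined all guarantees of the form $\min\{\alpha\cdot\mathsf{opt}+\mu\Delta,\ \beta\cdot\mathsf{opt}\}$ that a randomized ski rental algorithm can achieve with $k$ experts. The theorem does not cover a single expert. Lemma 5 uses the presence of a second prediction, and with one expert the worst prediction can lie below the buying cost (Antoniadis et al., 2021). It would be interesting to know whether the worst predictions have a similar structure in richer rent-or-buy problems, such as multislope ski rental.

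## References

Anand, K., Ge, R., Kumar, A., and Panigrahi, D. Online algorithms with multiple predictions. In *ICML*, 2022.

Antoniadis, A., Coester, C., Eliáš, M., Polak, A., and Simon, B. Learning-augmented dynamic power management with multiple states via new ski rental bounds. In *NeurIPS*, 2021.

Antoniadis, A., Coester, C., Eliáš, M., Polak, A., and Simon, B. Mixing predictions for online metric algorithms. In *ICML*, 2023.

Benomar, Z. and Perchet, V. On tradeoffs in learning-augmented algorithms. arXiv:2501.12770, 2025.

Cui, Q. and Dinitz, M. Ski rental with distributional predictions of unknown quality. arXiv:2602.21104, 2026.

Dinitz, M., Im, S., Lavastida, T., Moseley, B., and Vassilvitskii, S. Algorithms with prediction portfolios. In *NeurIPS*, 2022.

Gollapudi, S. and Panigrahi, D. Online algorithms for rent-or-buy with expert advice. In *ICML*, PMLR 97:2319–2327, 2019.

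Karlin, A. R., Manasse, M. S., Rudolph, L., and Sleator, D. D. Competitive snoopy caching. *Algorithmica*, 3, 1988.

Karlin, A. R., Manasse, M. S., McGeoch, L. A., and Owicki, S. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6):542–571, 1994.

Kim, J. and Fan, C. Robust and consistent ski rental with distributional advice. arXiv:2603.29233, 2026.

Kumar, R., Purohit, M., and Svitkina, Z. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.

Li, S., Christianson, N., and Li, T. Prediction-specific design of learning-augmented algorithms. arXiv:2510.14887, 2025.

Lotker, Z., Patt-Shamir, B., and Rawitz, D. Rent, lease or buy: Randomized algorithms for multislope ski rental. In *STACS*, 2008.

Lykouris, T. and Vassilvitskii, S. Competitive caching with machine learned advice. In *ICML*, 2018.

Wang, S., Li, J., and Wang, S. Online algorithms for multi-shop ski rental with machine learned advice. In *NeurIPS*, 2020.

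Wei, A. and Zhang, F. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In *NeurIPS*, 2020.

Yoshinaga, T. and Kawase, Y. Analyzing the effect of prediction accuracy on the distributionally-robust competitive ratio. arXiv:2601.06813, 2026.
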